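# Affiliate Stable Matching with Dichotomous Applicants: Ranked Employers, Cascades, and Coalitions

Claude

*Autonomous unpublished manuscript*

## Abstract

Employers in an interview market often care where their own graduates are placed. Knittel, Dooley and Dickerson showed that such a market, with $n$ applicants and $m$ employers, has a stable matching computable in $O(nm)$ time if all preferences are dichotomous and all employers use one weighted sum. We show that only the applicants need to be dichotomous. Employers may rank hires and placements freely and use any valuation that is monotone in these rankings. We prove three results. (1) Given the rankings, an $O(nm)$-time algorithm finds a stable matching that also resists coalitions. No set of employers can all gain by firing hires, recruiting applicants with spare capacity, and setting off a cascade of replacements elsewhere, unless some of them hire one another's affiliates in a cycle. (2) Under the original notion of stability, a polynomial-time mechanism finds a stable matching of maximum size among mutually acceptable matchings. Both mechanisms are weakly group-strategyproof for applicants. (3) If applicants have three preference levels, or if two employers may block by hiring each other's affiliates, existence fails and is NP-hard to decide.

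## 1 Introduction

Many matching markets contain institutions that both take people in and send people out. A university interviews faculty candidates while its own students interview elsewhere, and it hosts exchange students while its own go abroad. Such an institution may turn away someone it likes in order to improve the placement of one of its own people. A clearinghouse has to anticipate this.

In the model of Gale and Shapley [1962], agents care only about their own partners. Sasaki and Toda [1996] added externalities, under which stability depends on how deviators expect others to respond. Brânzei et al. [2013] study the complexity of stability with additive externalities. Existence is known under substitutability together with a monotonicity condition on externalities [Pycia and Yenmez, 2023], and for certain congestion effects [Siialov and Suzdaltsev, 2026].

Dooley and Dickerson [2020] introduced affiliate matching. They showed that their notion of greedy stability can be unattainable, and that it reduces to stable marriage when employers use placements only to break ties. The closest work to ours is by Knittel, Dooley and Dickerson [2022], who defined the Dichotomous Affiliate Stable Matching (DASM) Problem. There every preference is 0 or 1, placements carry a common weight $\lambda\in[0,1]$, and a deviating pair anticipates that the resulting vacancies may be refilled. Their algorithm SmartPriorityMatch finds a stable matching in $O(nm)$ time, and they remark that a modification should handle larger $\lambda$. They leave general valuations and coalitions to future work. We know of no later improvement.

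Without affiliates, more is known about markets with one dichotomous side. For unit-demand applicants, some maximum matching respects the institutions' rankings [Aziz and Brandl, 2021]. It can be found with rank-based weights [Banerjee et al., 2023] and by a strategyproof mechanism [Aziz et al., 2025]. Ortega [2020] gives group-strategyproof rules for multi-unit demand when the other side has no rankings.

**Our contributions.** Our positive results assume dichotomous applicants, each affiliated with one employer. Capacities on both sides are arbitrary.

- We define monotone employer valuations, which include all nonnegative additive ones. We also define cascade stability, which adds protection against employer coalitions that recruit applicants with spare capacity and trade no cycle of favors (§2).
- For monotone valuations, we compute a cascade-stable matching from the rankings in $O(nm)$ time. SmartPriorityMatch lacks this guarantee even on DASM instances (§3).
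- We turn any mutually acceptable matching into a stable one that is at least as large, in $O(nm)$ time. This gives a stable, maximum-size mechanism that is weakly group-strategyproof for applicants (§4).
- We show that a third preference level for applicants, or a two-employer cycle of favors, makes existence NP-hard to decide, even with DASM employers (§5).

The main algorithm is deferred acceptance with a particular tie-breaking rule. Each applicant breaks its ties as its own institution would, and puts that institution last.

## 2 Model Definition

We first describe the market and the valuations (§2.1), and then the two notions of stability (§2.2).

### 2.1 Affiliate Matching with Dichotomous Applicants

There is a set $A$ of $n$ applicants and a set $E$ of $m$ employers. Each agent $u$ has an integer capacity $q(u)$. A *matching* is a set $\mu\subseteq A\times E$ in which the partner set $\mu(u)$ of each agent has size at most $q(u)$. Agent $u$ is *full* if $|\mu(u)|=q(u)$, and *open* otherwise.

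Each applicant $a$ has one *home* employer $h(a)$, and $\mathsf{aff}(e)=h^{-1}(e)$ is the set of *affiliates* of $e$. The *placements* of $a$ are
$$\pi_\mu(a)=\mu(a)\setminus\{h(a)\}.$$

Applicant $a$ has approvals $\mathsf{pr}_a:E\to\{0,1\}$ and valuation $\mathsf{val}_a(\mu)=\sum_{e\in\mu(a)}\mathsf{pr}_a(e)$. Employer $e$ has a *hiring score* $w_e(a)\ge0$ for each applicant. It also has a *placement score* $p_a(f)\ge0$ for each $a\in\mathsf{aff}(e)$ and each employer $f\ne e$. The set of *acceptable* pairs is
$$G=\{(a,e):\mathsf{pr}_a(e)=1,\ w_e(a)>0\}.$$
A matching is acceptable if it is contained in $G$.

Given a score function, a set $X$ *dominates* a set $Y$ if, for every $t>0$, $X$ has at least as many elements of score at least $t$ as $Y$ has. We compare hires of $e$ using $w_e$, and placements of $a$ using $p_a$.

**Definition 1.** An employer valuation $\mathsf{val}_e$ is:

- **additive** if $\mathsf{val}_e(\mu)=\sum_{a\in\mu(e)}w_e(a)+\sum_{a\in\mathsf{aff}(e)}\sum_{f\in\pi_\mu(a)}p_a(f)$;
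- **monotone** if $\mathsf{val}_e(\mu)\ge\mathsf{val}_e(\nu)$ whenever $\mu(e)$ dominates $\nu(e)$ and $\pi_\mu(a)$ dominates $\pi_\nu(a)$ for all $a\in\mathsf{aff}(e)$;
- **separable** if $\mathsf{val}_e(\mu)\ge\mathsf{val}_e(\nu)$ whenever $\mu(e)$ dominates $\nu(e)$ and $\pi_\mu(a)=\pi_\nu(a)$ for all $a\in\mathsf{aff}(e)$.

Each class is contained in the next. A monotone employer can trade hires against placements in any way, for instance lexicographically or by caring most about its worst-placed affiliate. A separable employer can have arbitrary preferences over placements, including negative externalities.

In the DASM Problem, $e$ has 0/1 approvals $\mathsf{pr}_e^e$ of applicants and, for each affiliate $a$, 0/1 approvals $\mathsf{pr}_e^a$ of employers. This is the additive case with $p_a(f)=\lambda\,\mathsf{pr}_{h(a)}^a(f)$ and
$$w_e(a)=\begin{cases}\mathsf{pr}_e^e(a)+\lambda\,\mathsf{pr}_e^a(e)&\text{if }a\in\mathsf{aff}(e),\\ \mathsf{pr}_e^e(a)&\text{otherwise.}\end{cases}$$

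Our algorithms need only $G$ and lists sorted by $w_e$ and by $p_a$, and we take these as the input. For DASM instances, bucket sort produces the lists in $O(nm)$ time.

### 2.2 Blocking Tuples, Cascades, and Stability

We begin with the notion of Knittel et al. [2022, Definition 3].

**Definition 2.** Obtain a matching $\mu'\ne\mu$ from $\mu$ as follows.

1. At most two agents, the *cheaters*, break one match each. Two cheaters must then match with each other. A lone cheater may form one new match.
2. The remaining agents may form new matches among themselves.

The agents involved form a **blocking tuple** if each cheater strictly prefers $\mu'$ to $\mu$, and each non-cheater strictly prefers $\mu'$ to $\mu'$ with any one of its new matches deleted. A matching with no blocking tuple is **stable**.

This definition lets an employer replace only one hire, and lets the rest of the market only fill vacancies. We relax both limits and allow several employers to act together.

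**Definition 3.** A **deviation** from $\mu$ by a nonempty set $C\subseteq E$ has two stages, and capacities are respected throughout.

1. Each member of $C$ fires any of its hires, and hires any applicants who approve of it and are open in $\mu$.
2. Any finite sequence of *reactions* follows. In a reaction, an employer outside $C$ hires a currently open applicant and fires at most one hire. This employer and the new hire must both strictly prefer the result to the current matching.

The deviation **blocks** $\mu$ if every member of $C$ strictly prefers the final matching $\nu$ to $\mu$.

A fired applicant may thus displace a second applicant, who displaces a third, and so on. The coalition may count on whichever cascade suits it best.

Two restrictions are built in. Members act only once, as cheaters do in Definition 2. Also, applicants do not resign. Starting from an acceptable matching, an applicant who resigns from a position needs at least two new ones to gain. A coalition cannot offer this if $|C|=1$ or if the applicant has capacity one. In other cases the second restriction does exclude some deviations.

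**Definition 4.** In a deviation with outcome $\nu$, a pair $(a,f)\in\nu\setminus\mu$ is a **favor** from $f$ to $h(a)$ if $f\in C$, $f\neq h(a)$ and $p_a(f)>0$. The deviation is **reciprocal** if its favors, viewed as arcs between employers, contain a directed cycle. A matching is **cascade-stable** if it is stable and every deviation that blocks it is reciprocal.

A deviation by a single employer is never reciprocal. Theorem 3 shows that the exception for reciprocal deviations cannot be dropped.

We use the following facts throughout. They are proved in Appendix A.

**Proposition 1.**

(a) *Let $Z$ be the set of elements of $Y\setminus X$ with positive score. Then $X$ dominates $Y$ if $Z=\emptyset$. It also does if $|Y|\le|X|$ and no element of $Z$ scores higher than any element of $X$.*

(b) *If $X$ dominates $Y$, then the total score of $X$ is at least that of $Y$. Hence additive valuations are monotone.*

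(c) *Let valuations be separable. Every pair formed by two non-cheaters in a blocking tuple, or formed in a reaction, lies in $G$. If $f$ hires $a$ and fires $b$ in a reaction, then $w_f(a)>w_f(b)$.*

## 3 Cascade Stability in Quadratic Time

Our main result concerns an algorithm that we call ProxyMatch. A mechanism is *weakly group-strategyproof for applicants* if no set of applicants can misreport their approvals so that all of them strictly gain. Proofs and pseudocode for this section are in Appendix B.

**Theorem 1.** *Let applicants be dichotomous and employer valuations monotone. Given the sorted lists, ProxyMatch returns an acceptable matching $\mu$ in $O(nm)$ time, and the following hold.*

(i) *The matching $\mu$ is cascade-stable.*

(ii) *Suppose that valuations are additive and that, for some $\rho\ge0$, $p_a(f)\le\rho\,w_f(a)$ for all $(a,f)\in G$ with $f\ne h(a)$. Then every deviation that forms only acceptable pairs, reciprocal or not, has a member $e$ with $\mathsf{val}_e(\nu)\le(1+\rho)\,\mathsf{val}_e(\mu)$.*

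(iii) *ProxyMatch is weakly group-strategyproof for applicants.*

In the DASM Problem, part (ii) applies with $\rho=\lambda$. Moreover, the DASM valuations for all $\lambda\in[0,1]$ are monotone with respect to the scores for $\lambda=1/2$. So one run gives a matching that is cascade-stable for all these $\lambda$ at once. The earlier algorithm does not achieve this.

**Lemma 1.** *For each $\lambda\in(0,1]$, SmartPriorityMatch can return a matching that is not cascade-stable. It can also return one that is half the size of a largest acceptable matching.*

We start from two conditions on a matching $\mu$. Each is required of every pair $(a,e)\in G\setminus\mu$.

- **(S1)** If $a$ is open, then $e$ is full and $w_e(b)\ge w_e(a)$ for all $b\in\mu(e)$.
- **(S2)** If $a$ is matched to $h(a)$, then $e$ is full.

The first condition stops an employer from improving its hires. The second stops it from releasing an affiliate into a vacancy elsewhere. Neither mentions placement scores.

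**Lemma 2.** *Under separable valuations, an acceptable matching that satisfies (S1) and (S2) is stable.*

To control cascades we also need the placement scores. Give each agent a strict *ranking* of the other side, breaking remaining ties in a fixed way that ignores the applicants' approvals.

- Employer $e$ ranks applicants by decreasing $w_e$.
- Applicant $a$ ranks the employers other than $h(a)$ by decreasing $p_a$, and ranks $h(a)$ last.

An endpoint of a pair *refuses* that pair in $\mu$ if it is full and ranks all its partners above the other endpoint. Classical stability for these rankings reads as follows.

- **(GS)** Every pair in $G\setminus\mu$ is refused in $\mu$ by one of its endpoints.

Let Propose$(M)$ be applicant-proposing deferred acceptance [Gale and Shapley, 1962] on $G$, started from an acceptable matching $M$. The idea of starting from an existing matching appears in Blum et al. [1997]. ProxyMatch is Propose$(\emptyset)$.

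**Lemma 3.** *Propose$(M)$ takes $O(nm)$ time and returns an acceptable matching of size at least $|M|$ that satisfies (S1). If $M=\emptyset$, the output also satisfies (GS) and (S2).*

The key point is that a reacting employer only raises its standards. A cascade can therefore move an applicant only to employers that the applicant had passed over. By the choice of rankings, these are no better in the eyes of its home.

**Lemma 4.** *Let valuations be separable, let $\mu$ be the output of ProxyMatch, and let $\nu$ result from a deviation by $C$. Write $F_a=\{f:(a,f)\text{ is a favor}\}$. Then $\mu(e)$ dominates $\nu(e)$ for every $e\in C$, and $\pi_\mu(a)$ dominates $\pi_\nu(a)\setminus F_a$ for every $a\in A$.*

A member with a monotone valuation can thus gain only by receiving a favor. This gives parts (i) and (ii) of Theorem 1. Part (iii) uses a count in the style of the rural hospitals theorem [Roth, 1986].

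## 4 Stable Matchings of Maximum Size

We now return to Definition 2. Under that notion, stability costs nothing in size, even for separable valuations. Proofs are in Appendix C.

**Theorem 2.** *Let applicants be dichotomous and employer valuations separable.*

(i) *Given the sorted lists and any acceptable matching $M$, a stable acceptable matching of size at least $|M|$ can be found in $O(nm)$ time.*

(ii) *There is a polynomial-time mechanism, weakly group-strategyproof for applicants, that returns a stable acceptable matching of maximum size among all acceptable matchings.*

Propose$(M)$ already gives (S1). A similar repair, without affiliates, appears in Aziz et al. [2025, Observation 1]. To obtain (S2) we add a procedure called Recruit. Each open employer scans its ranking from the top. It hires open applicants, and it takes full applicants away from their home employers.

**Lemma 5.** *Given an acceptable matching that satisfies (S1), Recruit returns in $O(nm)$ time an acceptable matching that satisfies (S1) and (S2). No applicant's number of matches decreases.*

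For part (ii) we run Recruit on a maximum matching chosen by rank-based weights, as in Banerjee et al. [2023]. The proof shows that Recruit never changes the part of the market in which a misreport could pay off.

## 5 Limits of the Model

The two main restrictions in Theorem 1 are needed even when employers have the original DASM valuations. Proofs are in Appendix D.

**Theorem 3.** *Fix $\lambda\in(0,1]$. Let all capacities be one, and let employers have DASM valuations.*

(i) *If $\mathsf{pr}_a$ may take values in $\{0,1,2\}$, a stable matching need not exist, and deciding whether one exists is NP-complete.*

(ii) *With dichotomous applicants, there are instances in which every matching is blocked by a two-employer deviation without reactions. It is NP-hard to distinguish these from instances that have a stable matching blocked by no deviation.*

Small examples mark four further limits. The first shows that Theorems 1 and 2 cannot be merged.

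**Proposition 2.** *The following hold with dichotomous applicants and unit capacities.*

(a) *With additive valuations, it can happen that no largest acceptable matching is cascade-stable.*

(b) *For each $\rho>0$, no rule that returns stable matchings can guarantee a factor below $1+\rho$ in Theorem 1(ii).*

(c) *If valuations are not separable, a stable matching need not exist.*

(d) *If an applicant may have two homes, a stable matching need not exist, even with additive valuations.*

## 6 Conclusions & Future Research

Dichotomous applicants are enough to make affiliate matching tractable for all separable employer valuations. For monotone valuations, the original $O(nm)$ bound also covers cascades and non-reciprocal coalitions. A third preference level for applicants, or an exchange of favors between two employers, makes existence NP-hard to decide.

We do not know whether Theorem 1 extends to an employer that hires again during its own cascade. Other open questions are the complexity of finding a largest cascade-stable matching, and the best factor in Theorem 1(ii) for DASM valuations.

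# Appendix

## A Model Definition Proofs (§2)

*Proof of Proposition 1.* (a) Fix $t>0$. If no element of $Z$ has score at least $t$, then every element of $Y$ with score at least $t$ lies in $X$. Otherwise every element of $X$ has score at least $t$, and $|X|\ge|Y|$.

(b) The total score of a set is the integral, over $t>0$, of the number of its elements with score at least $t$.

(c) An applicant gains from an extra match only if it approves of the employer. A change to the hires of $f$ alone does not change the placements of $f$'s affiliates. By separability, $f$ can gain from such a change only if its old hires do not dominate its new hires. They do dominate if the added applicant has score zero, or replaces an applicant whose score is at least as high. ∎

## B Main Algorithm Proofs and Pseudocode (§3)

### B.1 Blocking Tuples

*Proof of Lemma 1.* Take unit capacities, employers $e,f,g$, and applicants $c\in\mathsf{aff}(e)$, $d\in\mathsf{aff}(f)$ and $s,s'\in\mathsf{aff}(g)$. The mutually approving pairs are
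$$(c,f),\ (c,g),\ (s,f),\ (d,e),\ (s',e).$$
Employer $e$ approves of $c$ at $g$, and $f$ approves of $d$ at $e$. All other preferences are zero.

No applicant approves of its home. On such instances SmartPriorityMatch builds a maximal matching of the mutually approving pairs greedily, in arbitrary order. It may therefore return $\{(c,f),(s',e)\}$.

Let $f$ replace $c$ by $s$, let $e$ replace $s'$ by $d$, and let $g$ react by hiring $c$. Both $e$ and $f$ gain $\lambda$. The only favor is from $e$ to $f$, so the deviation is not reciprocal.

For the second claim, delete $d$ and $s'$. The algorithm may return $\{(c,f)\}$, while $\{(c,g),(s,f)\}$ is acceptable. ∎

*Proof of Lemma 2.* Suppose that a blocking tuple turns $\mu$ into $\mu'$. A cheating applicant loses an approved match and forms at most one new match, so it does not gain. Two cheaters lie on opposite sides. Hence there is at most one cheater, and it is an employer.

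If there is no cheater, some new pair joins two agents that are open in $\mu$. It lies in $G$ by Proposition 1(c), which contradicts (S1).

So let $e$ be the cheater, and let $b$ be the applicant it fires. Consider a pair $(c,f)$ formed in step 2. It lies in $G\setminus\mu$. Since $f\ne e$ lost no match, $f$ is open in $\mu$. By (S1), $c$ is full in $\mu$, so $c$ must have lost a match. Thus $c=b$, and (S2) gives $h(b)\ne e$. It follows that the placements of $e$'s affiliates are unchanged.

If $e$ hires some $a\notin\mu(e)$, then $a$ is open in $\mu$ and approves of $e$. Either $w_e(a)=0$, or (S1) gives $w_e(a)\le w_e(b)$. If $e$ hires no such applicant, then $\mu'(e)\subseteq\mu(e)$. In every case $\mu(e)$ dominates $\mu'(e)$. By separability $e$ does not gain, a contradiction. ∎

### B.2 ProxyMatch

> **Propose$(M)$**
>
> 1. Set $\mu=M$. Mark the pairs of $M$ as tried, and the other pairs of $G$ as untried.
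> 2. While some open applicant $a$ has an untried pair:
>    - Take the untried pair $(a,e)$ that $a$ ranks highest. Mark it as tried and add it to $\mu$.
>    - If $e$ now exceeds its capacity, remove its lowest-ranked hire, which may be $a$.
> 3. Return $\mu$.

*Proof of Lemma 3.* After each iteration $\mu$ is an acceptable matching, and its size has not decreased. Each pair is tried at most once. Each employer marks its hires in its ranked list. Once it is full, its lowest-ranked hire only moves up that list, so tracking this hire costs $O(n)$ per employer in total. The running time is therefore $O(nm)$.

Let $(a,e)\in G\setminus\mu$ at termination. If the pair was tried, then $e$ removed $a$ at some point. From then on $e$ was full and ranked all its hires above $a$, so $e$ refuses the pair. If the pair is untried, then $a$ is full. This proves (S1).

If $M=\emptyset$, each applicant ranks its tried pairs above its untried pairs. So $a$ refuses any untried pair, and (GS) holds. An applicant matched to its home refuses no pair, because it ranks its home last. Hence (GS) implies (S2). ∎

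*Proof of Lemma 4.* Let $e\in C$. Reactions do not change the hires of $e$. So every $a\in\nu(e)\setminus\mu(e)$ with $w_e(a)>0$ is open in $\mu$ and has $(a,e)\in G$. By (S1) and Proposition 1(a), $\mu(e)$ dominates $\nu(e)$.

We next claim that every pair $(a,f)\in\nu\setminus\mu$ with $f\notin C$ is refused by $a$ in $\mu$. The pair was formed in a reaction, so it lies in $G$. Suppose that $a$ does not refuse it. By (GS), $f$ is then full in $\mu$, and all its hires have score at least $w_f(a)$.

The hires of $f$ change only in its own reactions. By Proposition 1(c), each of these replaces a hire by one of strictly higher score. So $f$ stays full, and all its hires continue to have score at least $w_f(a)$. It can therefore never hire $a$ in a reaction. This contradiction proves the claim.

Now fix $a$. Let $Z$ be the set of employers in $\pi_\nu(a)\setminus F_a$ that have positive score and are not in $\pi_\mu(a)$. If $Z=\emptyset$, Proposition 1(a) applies.

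Otherwise, note that $Z\cap C=\emptyset$ by the definition of a favor. By the claim, $a$ is full in $\mu$ and ranks all of $\mu(a)$ above each element of $Z$. Since $h(a)$ is ranked last, $h(a)\notin\mu(a)$. Therefore
$$|\pi_\mu(a)|=q(a)\ge|\pi_\nu(a)\setminus F_a|,$$
and $p_a(f)\le p_a(g)$ for all $f\in Z$ and $g\in\pi_\mu(a)$. Proposition 1(a) applies again. ∎

*Proof of Theorem 1.* Lemma 3 gives the running time and acceptability.

(i) The matching is stable by Lemmas 2 and 3. Consider a blocking deviation by $C$. If a member $e$ receives no favor, then $F_a=\emptyset$ for all $a\in\mathsf{aff}(e)$. Lemma 4 and monotonicity then give $\mathsf{val}_e(\nu)\le\mathsf{val}_e(\mu)$, which is impossible. So every member receives a favor from another member. Following favors backwards through the finite set $C$ yields a cycle.

(ii) By Lemma 4 and Proposition 1(b), each member gains at most the total placement score of the favors it receives. Each favor is an acceptable pair $(a,f)\in\nu$ with $f\in C$. Hence
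$$\sum_{e\in C}\big(\mathsf{val}_e(\nu)-\mathsf{val}_e(\mu)\big)\le\rho\sum_{f\in C}\sum_{a\in\nu(f)}w_f(a)\le\rho\sum_{f\in C}\sum_{a\in\mu(f)}w_f(a)\le\rho\sum_{f\in C}\mathsf{val}_f(\mu).$$
The middle inequality uses Lemma 4 again. Some member therefore satisfies the stated bound.

(iii) Suppose that a nonempty set $B$ of applicants misreports and that all its members gain. Then they are all open in $\mu$. Let $G'$ and $\mu'$ be the new acceptable set and output. The sets $G$ and $G'$ agree at applicants outside $B$, and the rankings are the same in both runs.

Put $X=\mu\setminus\mu'$ and $Y=\mu'\setminus\mu$. For a set $S$ of agents, write $X[S]$ for the pairs of $X$ that meet $S$, and likewise for other sets of pairs. No agent refuses both a pair of $Y$ in $\mu$ and a pair of $X$ in $\mu'$, since it would rank each of the two partners above the other.

Let $E^+$ be the set of employers that refuse some pair of $Y$ in $\mu$. Let $A^+$ be the set of applicants outside $B$ that refuse some pair of $X$ in $\mu'$. Then
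$$|(Y\cap G)[B]|+|Y[A^+]|\le|Y[E^+]|\le|X[E^+]|\le|X[B]|+|X[A^+]|\le|X[B]|+|Y[A^+]|.$$
The four inequalities hold for the following reasons.

1. Each pair counted on the left lies in $G\setminus\mu$ and is not refused by its applicant in $\mu$. By (GS), its employer is in $E^+$.
2. Employers in $E^+$ are full in $\mu$.
3. A pair of $X[E^+]$ whose applicant is outside $B$ lies in $G'\setminus\mu'$ and is not refused by its employer in $\mu'$. By (GS), its applicant is in $A^+$.
4. Applicants in $A^+$ are full in $\mu'$.

Every pair of $\mu'$ has positive hiring score, so it is truly approved exactly when it lies in $G$. The total gain of $B$ is therefore $|(Y\cap G)[B]|-|X[B]|\le0$, a contradiction. ∎

## C Maximum Size Proofs and Pseudocode (§4)

> **Recruit$(\mu)$**
>
> 1. Mark all pairs of $G$ as unscanned.
> 2. While some open employer $f$ has an unscanned pair, scan the one it ranks highest, say $(a,f)$. If $(a,f)\notin\mu$:
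>    - If $a$ is open, add $(a,f)$.
>    - Otherwise, if $(a,h(a))\in\mu$, replace $(a,h(a))$ by $(a,f)$.
> 3. Return $\mu$.

*Proof of Lemma 5.* Each pair is scanned at most once, at constant cost. The matching stays acceptable, and no applicant's number of matches decreases. Let $(a,e)\in G$ be absent from the output.

For (S1), suppose that $a$ is open at the end. Then $a$ was always open, so it never lost a match. Hence $(a,e)$ was never in the matching, and it was never scanned. Since the loop has stopped, $e$ is full. Each final hire of $e$ was either added in a scan or present at the start. In the first case it is ranked above $a$. In the second, its score is at least $w_e(a)$ by (S1) for the input.

For (S2), suppose that at the end $a$ is matched to $h(a)$ and $e$ is open. Then $e\ne h(a)$, and $(a,e)$ was scanned. Only pairs with a home employer are ever removed, so $(a,e)$ was absent just after that scan. Thus $a$ was then full and not matched to $h(a)$. The matches of such an applicant never change again, a contradiction. ∎

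*Proof of Theorem 2.* (i) Return Recruit(Propose$(M)$), and apply Lemmas 3, 5 and 2.

(ii) *The mechanism.* Number the pairs of $A\times E$ from $1$ to $nm$, independently of the approvals, so that each employer's higher-ranked applicants get larger numbers. Give pair $i$ the weight $2^i$. Distinct sets of pairs then have distinct total weights $\omega$. Among acceptable matchings of maximum size, let $M$ be the heaviest. Minimum-cost flow finds it in polynomial time. Return $\mu=$ Recruit$(M)$.

If $M$ violated (S1), adding a pair would make it larger, or replacing a hire would make it heavier. So Lemmas 5 and 2 show that $\mu$ is stable and has maximum size.

Suppose now that a nonempty set $B$ misreports and that all its members gain. Write $G',M',\mu'$ for the objects in the new run. Each $b\in B$ has more than $|\mu(b)|\ge|M(b)|$ pairs in $\mu'\cap G$. In particular, $b$ is open in $M$.

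*An alternating path.* Direct the pairs of $(\mu'\cap G)\setminus M$ from applicant to employer, and the pairs of $M\setminus\mu'$ from employer to applicant. More arcs leave $B$ than enter it. Let $W$ be the set of agents outside $B$ that are reachable from $B$. Every arc leaving $B$ enters $W$, and every arc leaving $W$ enters $B$. So some $v\in W$ has larger in-degree than out-degree. Let $\Gamma$ be a shortest path from $B$ to $v$. It meets $B$ only at its first vertex.

If $v$ were an employer, it would be open in $M$, and $M\triangle\Gamma$ would be a larger acceptable matching. So $v$ is an applicant outside $B$. All its pairs in $\mu'$ lie in $G$, which gives $|M(v)|>|\mu'(v)|\ge|M'(v)|$. Thus $v$ is open in $M'$. The matching $M\triangle\Gamma$ is acceptable and has the same size as $M$, so
$$\omega(\Gamma\cap M)>\omega(\Gamma\cap\mu').\tag{1}$$
Also $\Gamma\cap M\subseteq G'$, because the applicants of these pairs lie outside $B$.

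*Recruit did not change this path.* Direct $G'\setminus M'$ from applicants to employers, and $M'$ in the opposite direction. Let $R$ be the set of agents reachable from the applicants that are open in $M'$, as in Dulmage and Mendelsohn [1958]. Since $M'$ has maximum size, each employer in $R$ is full in $M'$. All its hires lie in $R$.

Suppose that Recruit$(M')$ changes the matches of some applicant in $R$, and consider the first such change. An open employer $f$ hires some $a\in R$ with $(a,f)\in G'\setminus M'$, so $f\in R$. But $f$ still has all its original hires and is full, a contradiction. Hence $\mu'$ and $M'$ agree at every applicant in $R$, and therefore at every employer in $R$.

Now follow $\Gamma$ backwards from $v\in R$. From an applicant in $R$, the next pair is in $G'\setminus\mu'$, hence in $G'\setminus M'$, and it leads to an employer in $R$. From that employer, the next pair is in $\mu'$, hence in $M'$, and it leads to an applicant in $R$. Thus $\Gamma\cap M'=\Gamma\cap\mu'$.

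Since $v$ is open in $M'$, the set $M'\triangle\Gamma$ is a matching in $G'$ of the same size as $M'$. By (1) it is heavier, which contradicts the choice of $M'$. ∎

## D Hardness Proofs and Examples (§5)

In both reductions, $m$ denotes the number of employers. An employer approves of exactly those applicants who value it positively, and we say that it *likes* them. No applicant values its home positively, and no home approves of itself for an affiliate. So all hiring scores are 0 or 1. The nonexistence claims follow by applying the reductions to no-instances.

### D.1 Three Preference Levels

*Proof of Theorem 3(i).* To verify stability, first check whether two unmatched agents want to match. If none do, each pair formed in step 2 of a blocking tuple contains one of at most two abandoned agents. This leaves polynomially many cases, so the problem is in NP.

We reduce from 3-SAT. Replace the formula by the conjunction of two copies of it on disjoint variables. Create an employer $X_i$ for each variable, $P_\ell$ for each literal and $K_j$ for each clause, and two more employers $Q_0,Q_1$. The applicants are listed below. Unlisted values are zero.

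| Applicants | Home | Value 2 | Value 1 |
|---|---|---|---|
| a set $U_r$ of size $m+1$, for $r=0,1$ | $Q_r$ | all employers except $Q_r$ and the $K_j$ | all $K_j$ |
| $z_\ell$, for each literal $\ell$ of each variable $i$ | $P_\ell$ | $X_i,\ Q_0$ | all $K_j$ |
| $y_{j,\ell}$, for each literal $\ell$ of each clause $j$ | $X_1$ | $P_\ell$ | $K_j$ |

For their affiliates, $Q_0$, $Q_1$ and the $P_\ell$ approve of exactly the clause employers. Employer $X_1$ approves of no placement.

*A satisfying assignment gives a stable matching.* Match $X_i$ to $z_\ell$, where $\ell$ is the true literal of variable $i$. Match $K_j$ to $y_{j,\ell}$ for some true literal $\ell$ of clause $j$. Match $Q_0$ to a member of $U_1$, and match $Q_1$ and the $P_\ell$ to distinct members of $U_0$.

Every employer is full and likes its hire, so a blocking tuple needs a cheater. A lone applicant has no other employer to go to. A lone employer can neither raise its hiring score nor change its affiliates' placements. With two cheaters, the applicant must move from value 1 to value 2. The cheaters are then $y_{j,\ell}$ and $P_\ell$ for a true literal $\ell$. The only affiliate of $P_\ell$ is $z_\ell$, who stays at its variable employer. So $P_\ell$ does not gain.

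*A stable matching gives a satisfying assignment.* Each $U_r$ has an unmatched member. Every employer therefore holds an applicant it likes, since otherwise it would block with one of these members.

Suppose that $K_j$ holds $a$, that $a$ gives value 2 to an employer $e$ among $Q_0$, $Q_1$ and the $P_\ell$, and that $e$ has an unmatched affiliate $c$. Let $a$ and $e$ cheat and match, and let $c$ match with $K_j$. Applicant $a$ rises from value 1 to value 2. Employer $e$ keeps hiring score 1, loses no placement, and gains $\lambda$ from $c$. Both $c$ and $K_j$ want their new match. This is a blocking tuple, so the situation cannot occur.

Taking $e=Q_1$ shows that no $K_j$ holds a member of $U_0$. Taking $e=Q_0$ shows that none holds a member of $U_1$ or any $z_\ell$. So each $K_j$ holds some $y_{j,\ell}$. Taking $e=P_\ell$ shows that the corresponding $z_\ell$ is matched, necessarily to its variable employer or to $Q_0$.

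Since $Q_0$ has capacity one, some copy of the formula has no $z_\ell$ at $Q_0$. In that copy, set $\ell$ to true whenever $z_\ell$ is at its variable employer. This is consistent because each $X_i$ has capacity one, and it satisfies every clause. ∎

### D.2 Reciprocal Deviations

*Proof of Theorem 3(ii).* We reduce from Vertex Cover, with a simple graph $H$ and a bound $k\le|V(H)|$. For each vertex $v$, create a set $T_v$ of three employers, one of which is called $e_v$. Add employers $D_1,\dots,D_k$ with no affiliates. There are two kinds of applicants.

- For each ordered pair $(e,f)$ of distinct employers in the same $T_v$, there are $m+1$ applicants of *type* $(e,f)$. They have home $e$ and approve only of $f$.
- For each vertex $v$, applicant $z_v$ has home $e_v$. It approves of all $D_i$, and of $e_u$ for each neighbor $u$ of $v$.

For each affiliate, its home approves of exactly the employers that the affiliate approves of.

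*Suppose that $H$ has no cover of size $k$.* Let $\mu$ be a matching that no two-employer deviation without reactions blocks. Every type has an unmatched applicant.

Take distinct $e,f\in T_v$. Then $f$ holds an applicant of type $(e,f)$, or $e$ holds one of type $(f,e)$. Otherwise both could switch to such applicants, and each would gain at least $\lambda$. There are three such pairs and three seats in $T_v$, so these applicants fill every seat of $T_v$.

Each matched $z_v$ is therefore at some $D_i$, and at most $k$ of them are matched. So some edge $uv$ has both $z_u$ and $z_v$ unmatched. Let $e_u$ switch to $z_v$, and let $e_v$ switch to $z_u$. Neither fires an affiliate of the other, so both gain $\lambda$. This contradicts the choice of $\mu$.

*Suppose that $H$ has a cover $S$ of size $k$.* Match the $z_v$ with $v\in S$ to the $D_i$. Order each $T_v$ cyclically, and give each $f\in T_v$ an applicant of type $(e,f)$, where $e$ precedes $f$. Every employer is full with the highest possible hiring score. The matching is therefore stable by Lemma 2, and no deviation can include a reaction, by Proposition 1(c).

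Suppose that a deviation by $C$ blocks. Each member must gain at least one approved placement in net, so no $D_i$ is in $C$. At most $|C|$ new pairs are formed. Hence every member replaces its hire, receives exactly one new approved placement, and loses none.

All original pairs are approved placements, so no member originally holds an affiliate of another member. Of any two employers in $T_v$, one holds an affiliate of the other. Thus $|C\cap T_v|\le1$ for each $v$.

Every new pair has both its employer and its applicant's home in $C$. It must therefore have the form $(z_v,e_u)$, with $uv$ an edge. Take one such pair. Since $e_u\in C$ also receives a new placement, $z_u$ is newly hired too. Both $z_u$ and $z_v$ were open, so $S$ misses the edge $uv$, a contradiction. ∎

### D.3 Small Examples

*Proof of Proposition 2.* Unlisted scores are zero.

(a) Let $c\in\mathsf{aff}(e)$ approve of $e$ and $g$, and let $b\in\mathsf{aff}(g)$ approve only of $g$. Set $w_e(c)=w_g(b)=1$ and $w_g(c)=p_c(g)=2$. The unique largest acceptable matching is $\{(c,e),(b,g)\}$. If $e$ fires $c$ and $g$ reacts by replacing $b$ with $c$, the value of $e$ rises from 1 to 2.

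(b) Let $0<\delta<\rho$. For $i=0,1$, applicants $z_i$ and $c_i$ have home $e_{1-i}$ and approve only of $e_i$. Set $w_{e_i}(z_i)=1+\delta$, $w_{e_i}(c_i)=1$ and $p_{c_i}(e_i)=\rho$.

In a stable matching each $e_i$ holds $z_i$ or $c_i$, since otherwise one of the two is unmatched and blocks with it. So $z_i$ is either at $e_i$ or unmatched, and stability forces it to be at $e_i$. Both employers then have value $1+\delta$. If each $e_i$ switches to $c_i$, both have value $1+\rho$. Now let $\delta$ tend to zero.

(c) Let $x_0,x_1\in\mathsf{aff}(f)$ approve only of $e$, and let $y_0,y_1\in\mathsf{aff}(e)$ approve only of $f$. An employer has value 1 if it holds an applicant who approves of it, and value 0 otherwise. In addition, when $e$ holds $x_i$ and $f$ holds $y_j$, a bonus of 1 goes to $e$ if $i=j$ and to $f$ if $i\ne j$.

An employer with value 0 blocks with an unmatched applicant who approves of it. If both have positive value, the one without the bonus gains by switching to its other applicant.

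(d) Take two employers and one applicant who approves of both and is affiliated with both. Each employer gets 1 from hiring the applicant, and 2 if the other employer hires it. The empty matching is blocked. In each other matching, the current employer gains by firing the applicant, who then joins the other employer. ∎
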